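# Instrumental Variable Estimation using Negative Control Outcomes without Separation of Valid and Invalid Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

A negative control outcome (NCO) can reveal which candidate instrumental variables (IVs) are invalid. Orihara (2021) showed that selection by an NCO recovers the variance of the oracle GMM estimator, provided that the number $K$ of candidates is fixed and every invalid candidate has NCO covariance above a known constant $w$. We remove both restrictions. In standard models of pleiotropy and population structure, the violations that escape an NCO are proportional to their NCO covariances up to second order, so a single extra parameter corrects all of them. Under this local proportionality, we determine the minimax rate for the causal effect for every sample size $n$, number $K$, IV strength $\mu$ and separation $w\ge0$. One estimator without tuning parameters attains it. The estimator has the oracle rate once $w\gtrsim n^{-1/2}$, with no $\log K$ factor, and it is asymptotically normal whenever $\sqrt n\,w\to\infty$. With no separation its error is of order $K^{1/4}/(\mu\sqrt n)$, so it is consistent under the same condition that is needed when all IVs are valid. In the original setting, a final step attains an efficiency bound that is generally below the oracle GMM variance.

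**Keywords**: Instrumental variable, Many weak instruments, Mendelian randomization, Minimax rate, Negative control outcome, Semiparametric efficiency, Uniform inference

## 1 Introduction

Unmeasured covariates are the main obstacle to estimating causal effects from observational data, and IV methods are a standard response. An IV must be associated with the treatment, have no other path to the outcome, and be unrelated to the unmeasured covariates. In Mendelian randomization (MR), the candidates are many weak genetic variants, which are combined into an allele score. Pleiotropy and population structure make some of them invalid, and the score then gives a biased estimate.

Kang et al. (2016), Bowden et al. (2016) and Hartwig et al. (2017) handle invalid IVs under majority or plurality conditions. Under such conditions, Guo (2023) treats the problem of violations that are too small to detect. Orihara (2021) needs neither condition: a candidate is discarded when its sample covariance with an NCO exceeds a cut-off $w$ in absolute value. Theorem 2 of that paper gives the resulting estimator the normal limit of the generalized method of moments (GMM) estimator based on the valid IVs. It assumes that $K$ is fixed and that all invalid candidates have NCO covariance beyond the known constant $w$. Genetic effects are rarely so well separated, and the paper attributes the bias in its own simulations to invalid candidates that pass the cut-off. It leaves growing $K$ and multiple NCOs open.

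NCOs have also been used to test IV designs (Danieli et al., 2025) and to correct them. Miao and Tchetgen Tchetgen (2018) repair an invalid IV through a correctly specified bridge function. Tien (2023) constructs a control function from proxies, and Dukes et al. (2025) transfer the bias from a negative control. These corrections concern a fixed set of IVs. For many weak IVs, one could treat the NCO as a second exposure in the multivariable estimator of Wu et al. (2024). Their theorem would then require the violations to be exactly proportional to the NCO covariances, and large enough in aggregate to identify the constant of proportionality. The second requirement fails when the candidates are nearly valid.

In this paper, we combine selection with correction. Down-weighting removes the large violations, which need not be proportional to the NCO covariances. A regularized correction handles the small ones, and its coefficient need not be estimable. To our knowledge, the resulting minimax rate, and normality under the condition $\sqrt n\,w\to\infty$, are new.

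Section 2 gives the efficiency bound when the valid IVs are known. Section 3 presents the estimator, its properties and the matching lower bound. Section 4 compares it analytically with previous methods, and Section 5 concludes. Regularity conditions and proofs are in the appendix.

## 2 Situations where the valid instrumental variables are known

We observe $n$ i.i.d. copies of an outcome $Y$, a treatment $T$, an NCO $M$, candidates $Z\in\mathbb R^K$ and covariates $X\in\mathbb R^p$, with $p$ fixed. The model is
$$
Y=T\beta+X^\top\beta_x+U,\qquad {\rm E}[U]=0,\quad {\rm E}[XU]=0,\quad {\rm Var}(U)=\sigma^2,
$$
with the normalization ${\rm E}[XX^\top]=I_p$. A tilde denotes the residual from the population linear projection on $X$. Put
$$
\pi={\rm E}[\tilde Z\tilde T],\qquad \alpha={\rm E}[\tilde ZU],\qquad \delta={\rm E}[\tilde Z\tilde M],\qquad \mu=\|\pi\|,\qquad \mathcal V=\{k:\delta_k=0\}.
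$$
Thus $\alpha_k$ is the violation of candidate $k$, and $\delta_k$ is its NCO covariance.

Orihara (2021) assumes that $M=M(U)+\varepsilon$ has mean zero, that $\varepsilon$ is independent of $(T,X,Z)$, and that $|\delta_k|>w$ for each invalid candidate. Then $\mathcal V$ is the valid set, and $U$ is independent of $(Z_{\mathcal V},X)$. The asymptotic variance for $\beta$ in Theorem 2 of that paper is
$$
v_{\rm GMM}=\sigma^2\big/\big(\pi_{\mathcal V}^\top{\rm E}[\tilde Z_{\mathcal V}\tilde Z_{\mathcal V}^\top]^{-1}\pi_{\mathcal V}\big).
$$

This is not the efficiency bound once $M$ is observed, because $\delta_{\mathcal V}=0$ is itself informative. The next proposition is an instance of an observation by Qian and Schmidt (1999). Let $\Omega$ be the covariance matrix of $(\tilde Z_{\mathcal V}U,\tilde Z_{\mathcal V}\tilde M)$, partitioned accordingly.

**Proposition 1.** *Suppose that $\alpha_{\mathcal V}=0$, $\pi_{\mathcal V}\ne0$ and $\Omega$ is nonsingular. In the model defined by $\alpha_{\mathcal V}=\delta_{\mathcal V}=0$ with $\mathcal V$ known, the semiparametric variance bound for $\beta$ is*
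$$
v_*=\big\{\pi_{\mathcal V}^\top(\Omega_{UU}-\Omega_{UM}\Omega_{MM}^{-1}\Omega_{MU})^{-1}\pi_{\mathcal V}\big\}^{-1}.
$$
*Under Orihara's assumptions, $v_*\le v_{\rm GMM}$. If moreover $(U,M)$ is jointly independent of $(Z_{\mathcal V},X)$, then $v_*=\{1-{\rm Corr}(U,M)^2\}\,v_{\rm GMM}$.*

For example, the "strong NCO" design in Appendix G of Orihara (2021) has $v_*=v_{\rm GMM}/2$.

## 3 Situations where invalid instrumental variables may escape detection

From now on, $\mathcal V$ is unknown, and $K$ and the distribution may change with $n$. Fix a constant $A\ge1$.

**Definition 1.** *$M$ is a locally proportional NCO with separation $w\ge0$ if:*

1. *$\alpha_k=\lambda\delta_k+c_k\delta_k^2$ for all $k$, for some numbers with $|\lambda|\le A$ and $K^{-1}\sum_kc_k^2\le A^2$;*
2. *$|\delta_k|\ge w\sqrt K\,|\pi_k|/\mu$ for all $k\notin\mathcal V$.*

For equally strong candidates, part 2 is Orihara's condition $|\delta_k|\ge w$. It is empty when $w=0$.

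For one fixed distribution, part 1 holds for some $A$ exactly when $\delta_k=0$ implies $\alpha_k=0$. It therefore adds nothing to Orihara's assumptions in that setting. Along a sequence of distributions it is a restriction, and the next proposition shows that it arises from both sources of invalidity in MR.

**Proposition 2.** *Assume the moment condition C.1 of Appendix A, and let $B\ge1$. In each case below, part 1 of Definition 1 holds with a constant depending only on $A$ and $B$. In (c) and (d), $X=1$.*

*(a) Separation. $\alpha_{\mathcal V}=0$, and $|\delta_k|\ge K^{-1/4}/B$ for $k\notin\mathcal V$.*

*(b) Linear NCO. $M=aU+\varepsilon$, where $|a|\ge1/B$ and ${\rm E}[\tilde Z\varepsilon]=0$.*

*(c) Pleiotropy. The $Z_k$ are independent and standardized. For $g=\sum_ka_kZ_k$ with $\sum_k a_k^2\le1$, we have ${\rm E}[U\mid Z]=f_U(g)$ and ${\rm E}[M\mid Z]=f_M(g)$. Both functions have first and second derivatives bounded by $B$, $f_M$ is nondecreasing, and $f_M'\ge1/B$ on $[-4A^2,4A^2]$.*

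*(d) Population structure. For a latent $H\in[-1,1]$, we have ${\rm E}[Z_k\mid H,U,M]=\psi_k(a_kH)$ with $|a_k|\le1$. On $[-1,1]$, $\psi_k'\ge1/B$ and $|\psi_k''|\le B$. Also, ${\rm E}[M\mid H]$ is nondecreasing and ${\rm Cov}(H,M)\ge1/B$.*

The functions in (c) and (d) are unknown and may be nonlinear, as with a logistic model for a binary NCO. The effects $a_k$ may be arbitrarily small.

Let $\mathcal P(K,\mu,w)$ be the class of distributions with $K$ candidates and $\|\pi\|=\mu$ that satisfy Definition 1, C.1 and C.2. Condition C.1 bounds eighth moments. Condition C.2 says that the valid IVs carry some fixed share of the strength, not necessarily a majority. Correlated candidates, heteroscedasticity and $K>n$ are allowed.

### 3.1 The estimator and its asymptotic properties

Divide the sample into four folds of size $m=\lfloor n/4\rfloor$. A check denotes the least squares residual on $X$ within a fold. Let $\hat b_W^{(j)}$ be the average of $\check Z\check W$ in fold $j$, and put $\eta=\sqrt K/n$.

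**Step 1 (selection).** Set $\omega_k=\{1+n(\hat b^{(1)}_{M,k})^2\}^{-2}$.

**Step 2 (allele score).** Set $\hat\gamma_k=\omega_k\hat b^{(2)}_{T,k}$.

**Step 3 (correction).** With $G_{WW'}=\sum_k\omega_k\hat b^{(2)}_{W,k}\hat b^{(3)}_{W',k}$, set
$$
D=G_{MM}-\frac{G_{MT}G_{TM}}{G_{TT}},\qquad N=G_{MY}-\frac{G_{MT}G_{TY}}{G_{TT}},\qquad \hat\lambda=\frac{DN}{D^2+\eta^2}.
$$

**Step 4 (outcome model).** Set
$$
\hat\beta=\frac{\hat\gamma^\top(\hat b_Y^{(4)}-\hat\lambda\,\hat b_M^{(4)})}{\hat\gamma^\top\hat b_T^{(4)}}.
$$

Ratios with a zero denominator are set to zero. Split-sample scores go back to Angrist and Krueger (1995), and the Tikhonov form of $\hat\lambda$ is also used by Wu et al. (2024). The procedure does not use $w$, $\mu$ or $A$.

Let $\hat\sigma^2$ be the sample variance of $(\hat\gamma^\top\check Z)(\check Y-\hat\beta\check T-\hat\lambda\check M)$ in fold 4. Define a standard error and an observable error bound by
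$$
\widehat{\rm se}=\frac{\hat\sigma}{\sqrt m\,|\hat\gamma^\top\hat b_T^{(4)}|},\qquad
\hat r=\frac1{|G_{TT}|}\left\{\sqrt{\frac{|G_{TT}|}{n}}+\eta+\frac{\eta|G_{TM}|}{|D|+\eta}\right\}.
$$
Finally, with $1/0=\infty$, let
$$
r_n=\underbrace{\frac1{\mu\sqrt n}+\frac{\sqrt K}{n\mu^2}}_{=:\,r_n^{\rm or}}+\frac1{\mu\sqrt n}\min\left\{K^{1/4},\ \frac1{\sqrt n\,w}\right\}.\tag{3.1}
$$
Here $r_n^{\rm or}$ is the oracle rate, that is, the minimax rate for $K$ IVs known to be valid.

**Theorem 1.** *Let $K$, $\mu$ and $w$ be any sequences with $\sqrt K/(n\mu^2)\to0$. The following hold uniformly over $\mathcal P(K,\mu,w)$.*

*(i) $\hat\beta-\beta=O_p(r_n)$.*

*(ii) $\hat\beta-\beta=O_p(\hat r)$ and $\hat r=O_p(r_n)$.*

*(iii) If $\sqrt n\,w\to\infty$ and the nondegeneracy condition C.3 holds, then*
$$
(\hat\beta-\beta)/\widehat{\rm se}\stackrel{L}{\to}N(0,1),\qquad \widehat{\rm se}=O_p(r_n^{\rm or}).
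$$

The proof is in Appendix C. Part (i) gives the oracle rate at $w=n^{-1/2}$, where the NCO covariance of an invalid candidate is only about one standard error. In part (iii), $\sqrt n\,w$ may diverge arbitrarily slowly, however large $K$ is.

Part (ii) yields confidence intervals without any separation. For each level there is a constant $C$, depending only on that level, $A$ and $p$, such that $\hat\beta\pm C\hat r$ has at least that asymptotic coverage uniformly over $\mathcal P(K,\mu,0)$. The same interval has length $O_p(r_n)$ on every subclass $\mathcal P(K,\mu,w)$.

### 3.2 Optimality

**Theorem 2.** *There are absolute constants $A_0$ and $c_0>0$ such that, for $A\ge A_0$ and any sequences $K\ge1$, $\mu\in(0,1]$ and $w\ge0$,*
$$
\liminf_{n\to\infty}\ \inf_{\bar\beta}\ \sup_{P\in\mathcal P(K,\mu,w)}P\big(|\bar\beta-\beta|\ge c_0\min\{1,r_n\}\big)\ge\frac14,
$$
*where the infimum is over all estimators. This remains true for the subclass of Gaussian models that satisfy C.3 and $M=aU+\varepsilon$ for some $a$, with $\varepsilon$ independent of $(T,X,Z)$.*

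Thus (3.1) is the minimax rate, with no logarithmic gap. This has two consequences.

- For every $w$, including $w=0$, uniformly consistent estimation is possible if and only if $n\mu^2/\sqrt K\to\infty$. This is the threshold that Mikusheva and Sun (2022) found for testing when all IVs are valid.
- If $K\to\infty$ and $K=O(n\mu^2)$, the oracle rate is attainable if and only if $w\gtrsim n^{-1/2}$.

### 3.3 An efficient final step

Using the full sample, let $\hat{\mathcal V}=\{k:|\hat b_{M,k}|\le n^{-1/4}\}$ and
$$
\hat g(b)=\big((\hat b_Y-b\,\hat b_T)_{\hat{\mathcal V}},\ (\hat b_M)_{\hat{\mathcal V}}\big).
$$
Let $\hat\Omega$ be the sample covariance matrix of $(\check Z_{\hat{\mathcal V}}(\check Y-\hat\beta\check T),\check Z_{\hat{\mathcal V}}\check M)$. Choose $\kappa_n\to\infty$, as slowly as desired. Let $\hat\beta^E$ minimize $\hat g(b)^\top\hat\Omega^{-1}\hat g(b)$ subject to
$$
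|b-\hat\beta|\le\kappa_n(n|G_{TT}|)^{-1/2}.
$$
If this is undefined, set $\hat\beta^E=\hat\beta$. The constraint is a limited translation rule in the manner of Efron and Morris (1971).

**Theorem 3.** *(i) Consider a fixed distribution with finite eighth moments, $\alpha_{\mathcal V}=0$, $\pi_{\mathcal V}\ne0$ and nonsingular $\Omega$. Then $\sqrt n(\hat\beta^E-\beta)\stackrel{L}{\to}N(0,v_*)$.*

*(ii) Under the conditions of Theorem 1, $\hat\beta^E-\beta=O_p\{r_n+\kappa_n/(\mu\sqrt n)\}$ uniformly.*

In the setting of Orihara's Theorem 2, $\hat\beta^E$ therefore replaces $v_{\rm GMM}$ by the bound $v_*$ without knowing $w$. Outside that setting, it keeps the minimax rate up to an arbitrarily slowly growing factor.

### 3.4 Extension to multiple NCOs

Several sources of invalidity may require several NCOs. Let $M\in\mathbb R^q$ with $q$ fixed, so that $\delta_k\in\mathbb R^q$. Read part 1 of Definition 1 as $\alpha_k=\lambda^\top\delta_k+c_k\|\delta_k\|^2$ with $\|\lambda\|\le A$. Use $\|\hat b^{(1)}_{M,k}\|^2$ in Step 1. In Step 3, $D$ is a $q\times q$ matrix, and we set $\hat\lambda=(D^\top D+\eta^2I_q)^{-1}D^\top N$.

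**Proposition 3.** *If $\mu\ge1/A$ and $K=o(n^2)$, then $\hat\beta-\beta=O_p(K^{1/4}/\sqrt n)$ uniformly, with no separation condition.*

This rate is optimal: apply Theorem 2 after appending $q-1$ independent noise variables to $M$.

## 4 Comparison with previous methods

Neither selection nor correction achieves Theorem 1 alone.

**Selection alone.** In the recommended limit of its smoothing parameters, Orihara's estimator is two-stage least squares (2SLS) on the retained candidates. Consider a design without covariates, with $K$ even and $K=o(n)$:
$$
Z\sim N(0,I_K),\qquad T=\pi^\top Z,\qquad U=\delta^\top Z+\xi_1,\qquad M=\delta^\top Z+\xi_2.
$$
Here $\xi_1,\xi_2$ are standard normal and independent of each other and of $Z$. Take $\pi_k=K^{-1/2}$ and $\delta_k=n^{-1/2}\,1\{k>K/2\}$.

**Proposition 4.** *In this design, let $S$ be any set determined by the observations of $(Z,T,M)$ that contains $\{k:|\hat b_{M,k}|\le n^{-1/2}\}$. The 2SLS estimator $\hat\beta_S$ satisfies*
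$$
\liminf_{n\to\infty} P\big(\hat\beta_S-\beta\ge\tfrac1{10}\sqrt{K/n}\big)\ge\tfrac18,
$$
*whereas $\hat\beta-\beta=O_p(n^{-1/2})$.*

This covers every cut-off of at least one standard error, including the Bonferroni choice recommended by Orihara (2021). The gain is a factor of order $\sqrt K$.

**Correction alone.** Let $Z\sim N(0,I_3)$, $\pi=(1,1,1)^\top$, $\delta=(0,1,-1)^\top$ and $\alpha=(0,1,1)^\top$. Definition 1 holds with $w=1$, so $\hat\beta$ is $\sqrt n$-consistent. Since $\pi^\top\delta=0$, the coefficient of $T$ in the 2SLS regression of $Y$ on $(T,M)$ converges to $\beta+\pi^\top\alpha/\|\pi\|^2=\beta+2/3$.

## 5 Conclusions and Future Works

An NCO can protect an IV analysis even when it cannot classify the candidates. We obtained the minimax rate for every degree of separation, an estimator and a confidence interval that adapt to it, and a normal limit when $\sqrt n\,w\to\infty$. In the fixed setting of Orihara (2021), we also lowered the asymptotic variance to the bound $v_*$.

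Some limitations remain. For growing $K$, our optimality result concerns rates, and sample splitting costs a constant factor. The constant in the interval without separation depends on $A$, so a practical calibration is still needed. Local proportionality can fail when there are more sources of small violations than NCOs. Finally, we have not studied finite-sample performance numerically.

## Appendix A: Regularity conditions

**C.1** $|\beta|\le A$. The $L^8$ norms of $\tilde T$, $U$, $\tilde M$, each $X_l$, and $u^\top\tilde Z$ for every unit vector $u$ are at most $A$.

**C.2** $\|\pi_{\mathcal V}\|\ge\mu/A>0$.

**C.3** ${\rm Var}\{(u^\top\tilde Z)(U-l\tilde M)\}\ge1/A$ for every unit vector $u$ and every $l\in\mathbb R$.

C.1 implies $\|\pi\|,\|\alpha\|,\|\delta\|\le A^2$.

For a possibly random $c\ge0$, we write $\xi=O_p(c)$ if, for every $\epsilon>0$, there is $C=C(\epsilon,A,p)$ with
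$$
\limsup_n\sup_P P(|\xi|>Cc)\le\epsilon.
$$
The symbol $o_p$ and convergence in law are also uniform over the class. We write $\xi\asymp_pc$ if each side is $O_p$ of the other.

## Appendix B: Lemmas

Let $\mathbb P_m$ denote the average over one fold. Let $W$ be a linear combination of $\tilde T,U,\tilde M$ with nonrandom coefficients bounded by $A$. Put $b_W={\rm E}[\tilde ZW]$ and $e_W=\hat b_W-b_W$. We omit tildes in subscripts.

**Lemma 1.** *Assume C.1, and let $h\in\mathbb R^K$ be independent of the fold.*

*(a) $h^\top e_W=\mathbb P_m(h^\top\tilde ZW)-h^\top b_W+O_p(\|h\|/n)=O_p(\|h\|/\sqrt n)$.*

*(b) For nonrandom $t_k\ge0$ and $j\in\{2,4\}$, $\sum_kt_ke_{W,k}^j=O_p(n^{-j/2}\sum_kt_k)$.*

*(c) If $\|h\|=1$, the sample covariance matrix of $(h^\top\check Z)(\check T,\check U,\check M)$ differs by $o_p(1)$ from the covariance matrix of $(h^\top\tilde Z)(\tilde T,U,\tilde M)$ given $h$.*

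Next write $\langle y,y'\rangle=\sum_k\omega_ky_ky_k'$, with norm $\|\cdot\|_\omega$, and put
$$
Q=\|\pi\|_\omega^2,\qquad s=\|\delta\|_\omega,\qquad x=\langle\pi,\delta\rangle,\qquad R=U-\lambda\tilde M.
$$
Then $b_{R,k}=c_k\delta_k^2$, and both $\delta$ and $b_R$ vanish on $\mathcal V$. Since $0<\omega_k\le1$, we have $Q\le\mu^2$, $s\le A^2$ and $|x|\le\mu s$.

**Lemma 2.** *Uniformly over $\mathcal P(K,\mu,w)$:*

*(a) $\|b_R\|_\omega=O_p(\eta)$ and $s^2=O_p(K/n)$.*

*(b) $Q\asymp_p\mu^2$. Moreover, $\|y\|_\omega^2=O_p(\|y\|_\omega^2-\langle\pi,y\rangle^2/Q)$ simultaneously for all $y$ vanishing on $\mathcal V$.*

*(c) If $w>0$, then $|x|\le\mu s^2/(w\sqrt K)$ and $\langle\pi,b_R\rangle=O_p\{\mu/(nw)\}$.*

## Appendix C: Proofs

### Proof of Proposition 1

In a model defined by finitely many moment restrictions, the efficiency bound is the optimal GMM variance (Chamberlain, 1987). Here the moments are $XU$, $X\tilde M$, $Z_{\mathcal V}U$ and $Z_{\mathcal V}\tilde M$. The $2p$ nuisance parameters are $\beta_x$ and the coefficient of $M$ on $X$.

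Replacing $Z_{\mathcal V}$ by $\tilde Z_{\mathcal V}$ is a nonsingular transformation of the moments. The last two blocks then have zero expected derivative in the nuisance parameters, while the first two have a nonsingular one. Hence a GMM influence function for $\beta$ involves only the last two blocks. Their covariance is $\Omega$, and their expected derivative in $\beta$ is $-(\pi_{\mathcal V}^\top,0)^\top$. Block inversion gives $v_*$.

Under Orihara's assumptions, $\Omega_{UU}=\sigma^2{\rm E}[\tilde Z_{\mathcal V}\tilde Z_{\mathcal V}^\top]$, so $v_*\le v_{\rm GMM}$. Under joint independence, $\Omega={\rm Var}\{(U,M)^\top\}\otimes{\rm E}[\tilde Z_{\mathcal V}\tilde Z_{\mathcal V}^\top]$, which gives the last formula. ∎

### Proof of Proposition 2

(a) Take $\lambda=0$ and $c_k=0$ on $\mathcal V$. Then $\sum_kc_k^2\le B^4K\|\alpha\|^2\le A^4B^4K$.

(b) Here $\delta=a\alpha$.

(c) Let $g_k=g-a_kZ_k$, which is independent of $Z_k$. For $f\in\{f_U,f_M\}$, Taylor's formula gives the approximate Stein identity
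$$
{\rm E}[Z_kf(g)]={\rm E}[Z_k\{f(g)-f(g_k)\}]=a_k{\rm E}f'(g_k)+O(a_k^2)=a_k{\rm E}f'(g)+O(a_k^2).
$$
Chebyshev's inequality gives ${\rm E}f_M'(g)\ge3/(4B)$. Thus $\lambda={\rm E}f_U'(g)/{\rm E}f_M'(g)$ is bounded, and $\alpha_k-\lambda\delta_k=O(a_k^2)$. For $a_k\ne0$,
$$
\frac{\delta_k}{a_k}={\rm E}\Big[Z_k^2\int_0^1f_M'(g_k+ta_kZ_k)\,dt\Big]\ge\frac1B\,P(|g_k|\le2)\,{\rm E}\big[Z_k^21\{|Z_k|\le2A^2\}\big]\ge\frac9{16B}.
$$
Hence $a_k^2=O(\delta_k^2)$.

(d) For $W\in\{U,M\}$, Taylor's formula gives
$$
{\rm Cov}(Z_k,W)=a_k\psi_k'(0)\,{\rm Cov}(H,W)+O(a_k^2).
$$
With $\lambda={\rm Cov}(H,U)/{\rm Cov}(H,M)$, we again have $\alpha_k-\lambda\delta_k=O(a_k^2)$. For $a_k\ne0$, the function $\psi_k(a_kH)/a_k-H/B$ is nondecreasing in $H$, so its covariance with ${\rm E}[M\mid H]$ is nonnegative. Therefore $\delta_k/a_k\ge B^{-2}$. ∎

### Proof of Lemma 1

Condition on $h$. We have $\check W=W-X^\top\hat\phi$, where
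$$
\hat\phi=(\mathbb P_mXX^\top)^{-1}\mathbb P_m(XW)=O_p(n^{-1/2}).
$$
Since $\mathbb P_m(X\check W)=0$,
$$
e_W=\{\mathbb P_m(\tilde ZW)-b_W\}-\sum_{l=1}^p\hat\phi_l\,\mathbb P_m(\tilde ZX_l).
$$
Each of these $p+1$ vector averages is centered. By C.1, its projection on any unit vector has fourth moment at most $Cn^{-2}$. Markov's inequality, applied to the projections on $h$ and to the weighted sums over coordinates, gives (a) and (b).

For (c), $\mathbb P_m(\check W-W)^4=O_p(n^{-2})$, and the same holds for $h^\top(\check Z-\tilde Z)$. By the Cauchy–Schwarz inequality, the products with checks and with tildes differ by $o_p(1)$ in $L^2(\mathbb P_m)$. The latter products have bounded fourth moments, so Chebyshev's inequality applies to their first and second sample moments. ∎

### Proof of Lemma 2

Write $e_k=e^{(1)}_{M,k}$.

(a) Since $\delta_k=\hat b^{(1)}_{M,k}-e_k$, the definition of $\omega_k$ gives
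$$
\omega_k\delta_k^4\le8(n^{-2}+e_k^4),\qquad \omega_k\delta_k^2\le2(n^{-1}+e_k^2).
$$
Apply Lemma 1(b) with $t_k=c_k^2$ and $t_k=1$, respectively.

(b) Let $Q_{\mathcal V}=\sum_{k\in\mathcal V}\omega_k\pi_k^2$. By Jensen's inequality,
$$
Q_{\mathcal V}\ge\|\pi_{\mathcal V}\|^2\Big(1+n\sum_{k\in\mathcal V}\pi_k^2e_k^2\big/\|\pi_{\mathcal V}\|^2\Big)^{-2}.
$$
Lemma 1(b) and C.2 give $\mu^2=O_p(Q_{\mathcal V})$, while $Q_{\mathcal V}\le Q\le\mu^2$. If $y$ vanishes on $\mathcal V$, then $\langle\pi,y\rangle^2\le(Q-Q_{\mathcal V})\|y\|_\omega^2$. Hence
$$
\|y\|_\omega^2-\langle\pi,y\rangle^2/Q\ge(Q_{\mathcal V}/Q)\|y\|_\omega^2.
$$

(c) For such $y$, part 2 of Definition 1 gives $|\langle\pi,y\rangle|\le\mu s\|y\|_\omega/(w\sqrt K)$. Take $y=\delta$ and $y=b_R$, and use (a) and $s\le A^2$. ∎

### Proof of Theorem 1

Put $\zeta=\mu/\sqrt n+\eta=\mu^2r_n^{\rm or}$. Since $\eta\ge1/n$ and $\eta/\mu^2\to0$, for large $n$ we have
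$$
\zeta/\mu\le2\sqrt\eta,\qquad \zeta/\mu^2\to0.\tag{1}
$$

*The cross-products.* Decompose
$$
G_{WW'}=\langle b_W,b_{W'}\rangle+\langle e_W^{(2)},b_{W'}\rangle+\langle\hat b_W^{(2)},e_{W'}^{(3)}\rangle.
$$
Apply Lemma 1(a) to fold 2 in the second term and to fold 3 in the third. Lemma 1(b) gives $\|\hat b_W^{(2)}\|_\omega\le\|b_W\|_\omega+O_p(\sqrt{K/n})$. Therefore
$$
G_{WW'}=\langle b_W,b_{W'}\rangle+O_p\big\{(\|b_W\|_\omega+\|b_{W'}\|_\omega)/\sqrt n+\eta\big\}.
$$
By Lemma 2(a), both $s/\sqrt n$ and $\|b_R\|_\omega$ are $O_p(\eta)$. As $s,\mu\le A^2$, it follows that
$$
\begin{gathered}
G_{TT}=Q+O_p(\zeta),\qquad G_{TM}=x+O_p(\zeta),\qquad G_{MT}=x+O_p(\zeta),\\
G_{MM}=s^2+O_p(\eta),\qquad G_{TR}=O_p(\zeta),\qquad G_{MR}=O_p(\eta).
\end{gathered}\tag{2}
$$
The same bounds hold for $G'$, defined with fold 4 in place of fold 3. By (1) and Lemma 2(b), $G_{TT}/Q$ and $G'_{TT}/Q$ equal $1+O_p(\zeta/\mu^2)=1+o_p(1)$.

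*The correction coefficient.* By (1), $|x|\zeta/\mu^2\le2s\sqrt\eta$ and $\zeta^2/\mu^2\le4\eta$. Since also $x^2/Q\le s^2$, (2) gives
$$
D=s^2-x^2/Q+O_p(\eta+s\sqrt\eta)+o_p(s^2).
$$
Thus $|D|=O_p(s^2+\eta)$. Conversely, Lemma 2(b) with $y=\delta$ gives
$$
s^2=O_p(|D|+\eta+s\sqrt\eta)+o_p(s^2).
$$
The terms containing $s$ on the right can be absorbed, using $Cs\sqrt\eta\le s^2/4+C^2\eta$. Hence
$$
|D|+\eta\asymp_ps^2+\eta.\tag{3}
$$

Since $\check Y=\beta\check T+\lambda\check M+\check R$,
$$
N-\lambda D=G_{MR}-G_{MT}G_{TR}/G_{TT}=O_p(\eta+t),\qquad t:=|x|\,|G_{TR}|/\mu^2=O_p(s\sqrt\eta).
$$
Combining this with (3),
$$
\hat\lambda-\lambda=\frac{D(N-\lambda D)-\lambda\eta^2}{D^2+\eta^2}=O_p\Big(\frac{\eta+t}{s^2+\eta}\Big).
$$
In particular,
$$
\hat\lambda-\lambda=O_p(1),\qquad s(\hat\lambda-\lambda)=O_p(\sqrt\eta),\tag{4}
$$
and
$$
x(\hat\lambda-\lambda)=O_p\Big\{\frac{\eta|x|}{s^2+\eta}+|G_{TR}|\,\frac{x^2}{\mu^2(s^2+\eta)}\Big\}.\tag{5}
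$$
The last fraction in (5) is at most $1$. By $|x|\le\mu s$ and Lemma 2(c), the first satisfies
$$
\frac{\eta|x|}{s^2+\eta}\le\mu\min\Big\{\sqrt\eta,\ \frac1{nw}\Big\}.\tag{6}
$$

*Parts (i) and (ii).* We have
$$
\hat\beta-\beta=\{G'_{TR}-(\hat\lambda-\lambda)G'_{TM}\}/G'_{TT}.
$$
By (2), (4) and (5), this is $O_p(\bar r)$, where
$$
\bar r=\frac1{\mu^2}\Big(\zeta+\frac{\eta|x|}{s^2+\eta}\Big).
$$
Inequality (6) gives $\bar r\le r_n$. Moreover, $|G_{TT}|\asymp_p\mu^2$, $|G_{TM}|=|x|+O_p(\zeta)$ and $\eta/(|D|+\eta)\le1$. Together with (3), these give $\hat r\asymp_p\bar r$. This proves both parts.

*Part (iii).* Put $\nu=\|\hat\gamma\|/\sqrt n$, so that $\nu=O_p(\zeta)$. Lemma 1(a), applied to fold 2, gives
$$
\hat\gamma^\top\pi=Q+O_p(\mu/\sqrt n),\quad
\hat\gamma^\top\delta=x+O_p(s/\sqrt n),\quad
\hat\gamma^\top b_R=\langle\pi,b_R\rangle+O_p(\eta/\sqrt n).
$$
The first relation and $\|\hat\gamma\|\ge|\hat\gamma^\top\pi|/\mu$ show that $\mu/\sqrt n=O_p(\nu)$. The third relation, Lemma 2(c), $\sqrt n\,w\to\infty$ and $\eta=o(\mu)$ show that $\hat\gamma^\top b_R=o_p(\nu)$. Consequently,
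$$
G_{TR}=\hat\gamma^\top b_R+\hat\gamma^\top e_R^{(3)}=O_p(\nu).
$$
By Lemma 2(a) and (c),
$$
\frac{x^2}{\mu^2(s^2+\eta)}\le\frac{s^2}{w^2K}=O_p\Big(\frac1{nw^2}\Big).
$$
Now (4)–(6) and $\sqrt\eta=o(\mu)$ give
$$
(\hat\lambda-\lambda)\hat\gamma^\top\delta=O_p\Big(\frac\mu{nw}+\frac\nu{nw^2}+\sqrt{\frac\eta n}\Big)=o_p(\nu).
$$
Since $\alpha-\hat\lambda\delta=b_R-(\hat\lambda-\lambda)\delta$, we conclude that $\hat\gamma^\top(\alpha-\hat\lambda\delta)=o_p(\nu)$.

Condition on folds 1–3, and let $\xi=(\hat\gamma^\top\tilde Z)(U-\hat\lambda\tilde M)/\|\hat\gamma\|$. Lemma 1(a) for fold 4, with $\hat\lambda=O_p(1)$, yields
$$
\frac{\sqrt m\,G'_{TT}(\hat\beta-\beta)}{\|\hat\gamma\|}=\sqrt m\,(\mathbb P_m\xi-{\rm E}\xi)+o_p(1),
$$
where the expectation is conditional. The conditional variance of $\xi$ is at least $1/A$, and its conditional fourth moment is at most $C(1+\hat\lambda^4)=O_p(1)$. The Berry–Esseen theorem therefore gives a uniform standard normal limit after division by the conditional standard deviation.

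By Lemma 1(c) and $\hat\beta-\beta=o_p(1)$, the quantity $\hat\sigma^2/\|\hat\gamma\|^2$ differs from the conditional variance by $o_p(1)$. Also, $G'_{TT}>0$ with probability tending to one. This proves the normal limit. Finally, $\widehat{\rm se}=O_p(\nu/\mu^2)=O_p(r_n^{\rm or})$. ∎

### Proof of Theorem 2

We use the method of two fuzzy hypotheses (Tsybakov, 2009, Section 2.7.4). Suppose that $\beta$ is constant under each of two priors, and that the two values differ by $\Delta$. Suppose also that each prior puts mass at least $1-\epsilon$ on the class, and that the two mixture laws of the data are within total variation $\tau$. Then every estimator errs by at least $\Delta/2$ with probability at least $(1-\tau)/2-\epsilon$ at some member of the class.

It suffices to treat each of the three terms of (3.1), truncated at $1$. Below, $c>0$ is small and $C$ denotes absolute constants.

Let $T,Y,M_0$ be independent standard normal variables, and let $e\sim N(0,I_K)$ be independent of them. Take $\beta_x=0$ and $X$ independent of all these variables, with coordinates in $\{-1,1\}$. Write $\mathbf T,\mathbf Y,\mathbf M_0\in\mathbb R^n$ for the samples, whose law is the same under all hypotheses. We condition on them and work on the event that each has squared norm at most $2n$. This event has probability tending to one.

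*First term.* Let
$$
M=M_0,\qquad Z=\pi(T+\beta Y)+e,\qquad \beta\in\{0,b\},\quad 0<b\le1.\tag{7}
$$
With $U=Y-\beta T$, we have ${\rm E}[ZT]=\pi$ and $\alpha=\delta=0$. For fixed $\pi$, the Kullback–Leibler divergence between the two samples is $nb^2\mu^2/2$. The choice $b=c\min\{1,1/(\mu\sqrt n)\}$ gives $\tau\le c$.

*Second term.* We may assume $n\mu^2\le K$, since otherwise the first term is larger. In (7), draw $\pi_k=\pm\mu/\sqrt K$ with independent uniform signs. The $K$ columns of the $Z$-sample are then conditionally i.i.d. Their density relative to $N(0,I_n)$ is
$$
L_\beta(z)=e^{-\|a_\beta\|^2/2}\cosh(a_\beta^\top z),\qquad a_\beta=\mu(\mathbf T+\beta\mathbf Y)/\sqrt K.
$$
Here $\|a_\beta\|^2\le\rho^2:=8n\mu^2/K\le8$ and $\|a_b-a_0\|^2\le2n\mu^2b^2/K$.

We have $L_0\ge e^{-4}$, and $L_\beta L_{\beta'}$ has mean $\cosh(a_\beta^\top a_{\beta'})$ under $N(0,I_n)$. Also, $\|a_b^{\otimes j}-a_0^{\otimes j}\|\le j\rho^{j-1}\|a_b-a_0\|$. Thus the $\chi^2$-divergence for one column is at most
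$$
e^4\sum_{j=2,4,\dots}\frac{\|a_b^{\otimes j}-a_0^{\otimes j}\|^2}{j!}\le C\rho^2\|a_b-a_0\|^2\le\frac{Cn^2\mu^4b^2}{K^2}.
$$
Take $b=c\min\{1,\sqrt K/(n\mu^2)\}$. The divergence for all $K$ columns is at most $e^{Cc^2}-1$, so $\tau\le Cc+o(1)$.

*Third term.* This term equals $1/(nd\mu)$, where $d=\max\{w,n^{-1/2}K^{-1/4}\}$. If $nd^2>1$, the first term is larger. If $\eta\ge\mu^2$, the second term is at least $1$. We may therefore assume $nd^2\le1$ and $\eta<\mu^2\le1$. Put
$$
\theta=\frac c{nd^2\sqrt K}\le c,\qquad b=\frac{\theta d\sqrt K}\mu=\frac c{nd\mu}\le c.
$$
Draw $J_1,\dots,J_K$ i.i.d. Bernoulli$(\theta)$. For $\lambda\in\{-1,1\}$, set
$$
\beta=-\lambda b,\qquad M=bT+M_0,\qquad Z_k=\frac\mu{\sqrt K}T+d(J_k-\theta)(M_0+\lambda Y)+e_k.
$$
Then $U=Y+\lambda bT$, and direct calculation gives
$$
\pi_k=\mu/\sqrt K,\qquad \delta_k=dJ_k,\qquad \alpha_k=\lambda\delta_k.
$$
Thus Definition 1 holds. By Markov's inequality, with prior probability at least $1-3c$,
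$$
\sum_kJ_k\le K/2\qquad\text{and}\qquad d^2\sum_k(J_k-\theta)^2\le1,
$$
because the second sum has mean at most $d^2K\theta=c\eta$. On this event, $\|\pi_{\mathcal V}\|\ge\mu/\sqrt2$.

Let $a=d(\mathbf M_0+\lambda\mathbf Y)$, so that $\|a\|^2\le8nd^2\le8$. The columns of the $Z$-sample are again conditionally i.i.d. With $J,J'$ independent Bernoulli$(\theta)$, the $\chi^2$-divergence of one column from $N(\mu\mathbf T/\sqrt K,I_n)$ is
$$
{\rm E}\exp\{(J-\theta)(J'-\theta)\|a\|^2\}-1\le\tfrac12e^8\theta^2\|a\|^4\le Cc^2/K.
$$
Here we used $e^y\le1+y+y^2e^{|y|}/2$; the linear term has mean zero. The reference law does not depend on $\lambda$. Hence the two mixtures satisfy $\tau\le Cc+o(1)$, while their values of $\beta$ differ by $2b$.

*Remaining conditions.* In all retained models, $(Y,T,M,Z)$ is centered Gaussian, $|\beta|\le1$, and $1\le{\rm Var}(u^\top Z)\le4$ for unit vectors $u$. So C.1 and C.2 hold with an absolute constant. Condition C.3 follows from
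$$
{\rm Var}\{(u^\top Z)(U-lM)\}\ge{\rm Var}(u^\top Z)\,{\rm Var}(U-lM)\ge1.
$$
In (7), $M$ itself is independent of $(T,X,Z)$. In the third construction, $M-\lambda U=M_0-\lambda Y$ is uncorrelated with $(T,Z)$, and hence independent of $(T,X,Z)$. Choosing $c$ small enough completes the proof. ∎

### Proof of Theorem 3

Part (ii) follows from the constraint, Theorem 1(i) and $|G_{TT}|\asymp_p\mu^2$.

For (i), the fixed distribution belongs to $\mathcal P(K,\mu,0)$ for some $A$. Since $K$ is fixed, $\hat\beta-\beta=O_p(n^{-1/2})$. Also, $\hat b_M=\delta+O_p(n^{-1/2})$, so $\hat{\mathcal V}=\mathcal V$ with probability tending to one.

On that event, Lemma 1(a) for the full sample and the central limit theorem give $\sqrt n\,\hat g(\beta)\stackrel{L}{\to}N(0,\Omega)$. The argument for Lemma 1(c) gives $\hat\Omega\stackrel{P}{\to}\Omega$. The function $\hat g$ is affine, and its slope converges to $-(\pi_{\mathcal V}^\top,0)^\top$. Hence the unconstrained minimizer is asymptotically normal with variance $v_*$.

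That minimizer lies within $O_p(n^{-1/2})$ of $\hat\beta$. Since $\kappa_n\to\infty$ and $G_{TT}=O_p(1)$, it satisfies the constraint with probability tending to one. ∎

### Proof of Proposition 3

Regard $\delta$ as a $K\times q$ matrix, and let constants depend on $q$. The proofs of Lemma 2(a), (b) and of (2) apply to each column. For each column, $|x|\zeta\le\mu s(\mu/\sqrt n+\eta)=O_p(\eta)$. Since $1/A\le\mu\le A^2$, the expansions of $D$ and $N$ become
$$
D=D_0+O_p(\eta),\qquad N-D\lambda=O_p(\eta),
$$
where $D_0$ is the symmetric matrix with $v^\top D_0v=\|\delta v\|_\omega^2-\langle\pi,\delta v\rangle^2/Q$.

The vector $\hat\lambda$ minimizes $\|N-Dl\|^2+\eta^2\|l\|^2$, whose value at $l=\lambda$ is $O_p(\eta^2)$. Thus $v=\hat\lambda-\lambda$ satisfies $\|v\|=O_p(1)$ and $\|Dv\|=O_p(\eta)$. It follows that $v^\top D_0v=O_p(\eta)$, and Lemma 2(b) gives $\|\delta v\|_\omega=O_p(\sqrt\eta)$. Therefore
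$$
\hat\beta-\beta=O_p(\zeta+|\langle\pi,\delta v\rangle|)=O_p(\sqrt\eta).\qquad∎
$$

### Proof of Proposition 4

The design belongs to $\mathcal P(K,1,n^{-1/2})$ for an absolute constant $A$, so the statement on $\hat\beta$ follows from Theorem 1.

For an invalid candidate, $\sqrt n\,\hat b_{M,k}\stackrel{L}{\to}N(1,1)$, and $P(|N(1,1)|\le1)>0.47$. Let $F\in[0,1]$ be the fraction of invalid candidates in $S$. For large $n$, ${\rm E}F\ge0.47$, so
$$
P(F\ge1/4)\ge0.22/0.75>0.29.
$$
On this event, $\pi_S^\top\delta_S\ge\sqrt{K/n}/8$ and $1/8\le\|\pi_S\|^2\le1$.

Let $\hat\Sigma=\mathbb P_n(ZZ^\top)$. Since $Z$ is Gaussian and $K=o(n)$, we have $\|\hat\Sigma-I_K\|_{\rm op}=o_p(1)$. The error of 2SLS is
$$
\hat\beta_S-\beta=\frac{(\hat\Sigma\pi)_S^\top\hat\Sigma_{SS}^{-1}\{(\hat\Sigma\delta)_S+\mathbb P_n(Z_S\xi_1)\}}{(\hat\Sigma\pi)_S^\top\hat\Sigma_{SS}^{-1}(\hat\Sigma\pi)_S}.
$$
On $\{F\ge1/4\}$, the contribution of $\delta$ equals
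$$
\frac{\pi_S^\top\delta_S+o_p(\sqrt{K/n})}{\|\pi_S\|^2+o_p(1)}\ge\{1/8-o_p(1)\}\sqrt{K/n}.
$$
Given the observations of $(Z,T,M)$, the contribution of $\xi_1$ is symmetric about zero, so it is nonnegative with probability at least $1/2$. The probability in the proposition is therefore at least $0.29/2-o(1)$, which exceeds $1/8$ for large $n$. ∎
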